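\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\maxcut}{maxcut}

\title{\bf On the Size of Brascamp-Lieb Formulations\\ for the Cut and Traveling Salesman Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

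\begin{document}
\maketitle

\begin{abstract}
The logarithm of the Brascamp-Lieb constant is the value of a geodesically concave problem of small dimension.
As a function of the exponents it is convex, and its domain is a polytope that can have exponentially many facets.
This has raised the question of which combinatorial problems it can express.
We prove that every extended formulation of the cut polytope on $k$ vertices by Brascamp-Lieb constants and linear constraints has size $2^{\Omega(k^{1/3})}$.
The same holds for every relaxation that is at least as tight as that of Goemans and Williamson.
We also show that the traveling salesman polytope on $k$ cities is a Brascamp-Lieb polytope, but only for data of dimension $2^{\Omega(k^{1/6})}$.
The bounds are unconditional and assume nothing about the ranks, the symmetry, or the bit complexity of the data.
They extend to semistability cones of quiver representations and to submodular systems on arbitrary modular lattices.
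\end{abstract}

\section{Introduction}

\paragraph{The Brascamp-Lieb Inequality.}
The inequalities of H\"older, Young, and Loomis-Whitney all bound the integral of a product of functions, each of which depends on a linear image of the variable.
Their common generalization is due to Brascamp and Lieb \cite{BL76,Lie90}.

\begin{definition}[Brascamp-Lieb Datum, Constant, Polytope]
Let $B=(B_j)_{j\in[m]}$ be surjective linear maps $B_j:\R^n\to\R^{n_j}$, and let $p\in\R^m_+$.
The \emph{constant} $\BL(B,p)$ of the \emph{datum} $(B,p)$ is the least $C\in(0,\infty]$ such that
\[
\int_{\R^n}\prod_{j\in[m]}f_j(B_jx)^{p_j}\,dx\leq C\prod_{j\in[m]}\Big(\int_{\R^{n_j}}f_j\Big)^{p_j}
\]
for all non-negative integrable $f_j$.
Indices with $p_j=0$ or $n_j=0$ are ignored.
The datum is \emph{feasible} if its constant is finite.
The set $P_B$ of all $p$ for which this happens is the \emph{Brascamp-Lieb polytope} of $B$.
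\end{definition}

\paragraph{Mathematical Aspects of the Brascamp-Lieb Constant.}
Bennett {\em et al.}~\cite{BCCT08} described $P_B$ by one linear inequality for each subspace of $\R^n$.

\begin{theorem}[The Brascamp-Lieb Polytope \cite{BCCT08}]\label{thm:feasible}
A datum $(B,p)$ is feasible if and only if
\begin{equation}\label{eq:feasible}
\sum_{j\in[m]}p_j\dim(B_jV)-\dim(V)\geq0
\end{equation}
for every subspace $V\subseteq\R^n$, with equality for $V=\R^n$.
\end{theorem}

\noindent
A subspace with equality in \eqref{eq:feasible} is \emph{critical}.
A feasible datum is \emph{simple} if its only critical subspaces are $\{0\}$ and $\R^n$.
Lieb \cite{Lie90} proved that Gaussian inputs determine the constant.
Building on these results, Vishnoi and Y\i ld\i z \cite{VY18} obtained a geodesically concave formulation on the cone $\Sn^n_{++}$ of positive definite matrices with its affine-invariant metric.

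\begin{theorem}[A Geodesically Concave Formulation \cite{VY18}, Theorem 1.7]\label{thm:VY}
For a feasible datum $(B,p)$, the function
\[
F_{B,p}(X):=\log\det(X)-\sum_{j\in[m]}p_j\log\det(B_jXB_j^\top)
\]
is geodesically concave on $\Sn^n_{++}$.
If the datum is simple, then $F_{B,p}$ has a maximizer, and its maximum is $2\log\BL(B,p)$.
\end{theorem}

\paragraph{Computational Aspects of the Brascamp-Lieb Constant.}
Garg {\em et al.}~\cite{GGOW18} gave pseudo-polynomial time algorithms for the constant and for membership in $P_B$; see \cite{FSG23,Hir26} for later work.
These objects contain several classical polytopes.
Data with all $n_j=1$ give the base polytopes of linear matroids \cite{Bar98}.
Data with all $n_j=2$ give linear matroid intersection \cite{GGOW18} and fractional linear matroid matching \cite{FSG23}.
Garg {\em et al.}~therefore proposed to solve further combinatorial problems by reducing them to Brascamp-Lieb constants and polytopes, and they named the perfect matching polytope as a test case.

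By Theorem~\ref{thm:VY}, such a reduction gives a geodesically convex problem whose dimension does not depend on the denominators of the exponents.
We ask what can be expressed when one pays only for the dimension and the number of maps.

\begin{definition}[Brascamp-Lieb Formulation]\label{def:formulation}
Let $Y\subseteq\R^D$ be defined by any number of linear equations together with constraints
\begin{equation}\label{eq:constraint}
p^{(i)}(y)\geq0,\qquad \log\BL\big(B^{(i)},p^{(i)}(y)\big)\leq t^{(i)}(y)\qquad(i\in[\ell]).
\end{equation}
Here $B^{(i)}$ is a fixed tuple of $m^{(i)}$ maps on $\R^{n^{(i)}}$, $n^{(i)}\geq1$, and the maps $p^{(i)}$ and $t^{(i)}$ are affine.
If $Q$ is an affine image of $Y$, we call this system a \emph{Brascamp-Lieb formulation} of $Q$.
Its \emph{size} is $\sum_{i}(n^{(i)}+m^{(i)})$.
\end{definition}

\noindent
All coefficients may be arbitrary real numbers.
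If $t^{(i)}$ is a free variable, then \eqref{eq:constraint} says that $p^{(i)}(y)$ lies in a Brascamp-Lieb polytope.
The identity map of $\R$ with exponent $1$ gives a linear inequality, so linear extended formulations are a special case.

Lower bounds for linear formulations go back to Yannakakis \cite{Yan91}.
Fiorini {\em et al.}~\cite{FMPTW15} proved them for the cut and traveling salesman polytopes, Braun {\em et al.}~\cite{BFPS15} for polyhedral approximations of spectrahedra, and Rothvoss \cite{Rot17} for matching.
Semidefinite formulations were treated by Lee, Raghavendra, and Steurer \cite{LRS15}; see \cite{Ope26,Pre26} for recent advances.
These results do not apply to Definition~\ref{def:formulation}, in which a single constraint can stand for exponentially many linear inequalities.
There are also obstructions for products of small semidefinite cones \cite{FP13,Ave19} and of cones with short chains of faces \cite{Sau20}.
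They do not apply either, since $P_B$ can have a chain of $m$ non-empty faces.
We know of no earlier superpolynomial lower bound for Brascamp-Lieb formulations of an explicit polytope.

\paragraph{Our Contribution.}
We write the cut polytope as $\CUT_k:=\conv\{xx^\top:x\in\{\pm1\}^k\}$.
Our main result covers every set between $\CUT_k$ and the positive semidefinite cone, including the relaxation of Goemans and Williamson \cite{GW95}.

\begin{theorem}[Lower Bound for the Cut Polytope and its Relaxations]\label{thm:main}
Let $Q\supseteq\CUT_k$ be a set of symmetric $k\times k$ matrices with a Brascamp-Lieb formulation of size at most $N$, where $N\geq1$.
\begin{enumerate}
\item If every matrix in $Q$ is positive semidefinite, then $N\geq\frac1{12}\exp\big(\frac15k^{1/3}\big)$.
\item If only $z^\top Uz\geq0$ for all $U\in Q$ and $z\in\{0,\pm1\}^k$, then the same bound holds with $k/\log_2(k+1)$ in place of $k$.
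\end{enumerate}
\end{theorem}

\noindent
Let $\TSP_k$ be the convex hull of the Hamiltonian cycles of the complete graph $K_k$.
For edge weights $W$ on $K_k$, let $\maxcut(W)$ be the largest weight of a cut.

\begin{corollary}[Traveling Salesman, Stable Set, and Maximum Cut]\label{cor:problems}
\leavevmode
\begin{enumerate}
\item Brascamp-Lieb formulations of $\TSP_k$ have size $2^{\Omega(k^{1/6})}$.
The same holds for the stable set polytopes of certain graphs on $k$ vertices.
\item Brascamp-Lieb formulations of $\{(W,\tau):W\in[-1,1]^{\binom k2},\ \maxcut(W)\leq\tau\}$ have size $2^{\Omega((k/\log k)^{1/3})}$.
\end{enumerate}
\end{corollary}

\noindent
The second part rules out computing the maximum cut by placing the weights affinely in the exponents of a small instance of $F_{B,p}$.
This remains so if one may also minimize over auxiliary variables.

The only obstacle in these statements is size.
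The following simple construction shows that the polytopes in question can be realized, even without auxiliary variables.

\begin{proposition}[Combinatorial Polytopes are Brascamp-Lieb Polytopes]\label{prop:universal}
Let $r\geq2$, and let $P$ be the convex hull of the indicator vectors of a non-empty family of $r$-element subsets of $[m]$.
Then $P=P_B$ for some tuple $B$ of $m$ integer matrices.
\end{proposition}

\noindent
Thus $\TSP_k=P_B$ for some $B$, and every such $B$ acts on a space of dimension $2^{\Omega(k^{1/6})}$.

We derive Theorem~\ref{thm:main} from a structural property of all sets with small formulations.

\begin{theorem}[Few Cells Generate a Large Face]\label{thm:face}
Let $Q$ have a Brascamp-Lieb formulation of size at most $N$, where $N\geq1$.
Let $(\Omega,\mu)$ be a finite probability space and let $u:\Omega\to Q$.
Suppose that a random subset of $\Omega$ meets each fixed set of measure at least $\frac1{12N}$ with probability at least $\frac13$, and call its possible values \emph{cells}.
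Then there is a set $\Gamma\subseteq\Omega$, the union of one point and at most $18\ln N+3$ cells, such that every face $\Phi$ of $Q$ containing $u(\Gamma)$ satisfies
\[
\mu\{x:u(x)\in\Phi\}\geq\tfrac34 .
\]
\end{theorem}

\noindent
Comparing the face generated by a few lifted points with the face generated by all of them is an idea of Averkov \cite{Ave19} and Saunderson \cite{Sau20}.
Testing a formulation against squares of linear forms comes from \cite{FMPTW15}.
The new step is Lemma~\ref{lem:merge}.
It attaches a function on $\Omega$ to each link in a chain of critical subspaces, and shows that one cell forces a constant fraction of the non-zero functions to merge, much as components merge in Bor\r{u}vka's spanning tree algorithm.
Hence $O(\log N)$ cells suffice, however long the chains of faces are.
Geodesic concavity then takes us from polytopes to constants.

We do not settle the matching question of \cite{GGOW18}.
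Proposition~\ref{prop:universal} realizes the perfect matching polytope in exponential dimension.
Our lower bound uses only incidences between points and faces, and these give no superpolynomial bound for matching even in the linear case \cite{Yan91}.
Our proof also does not cover relaxations that satisfy the inequalities $z^\top Uz\geq0$ only approximately, or moment polytopes of general group actions.

\section{Submodular Cones, their Critical Lattices, and Faces}\label{sec:prelim}

\paragraph{Faces.}
For points $u,u'$ of a convex set $E$, write $u'\lhd u$ if $u=\alpha u'+(1-\alpha)u''$ for some $u''\in E$ and $\alpha\in(0,1)$.
Equivalently, $u+\eps(u-u')\in E$ for all small $\eps>0$.
This relation is transitive and is preserved by affine maps.
A \emph{face} of $E$ is a convex subset $\Phi$ such that $u\in\Phi$ and $u'\lhd u$ imply $u'\in\Phi$.
If an affine function is non-negative on $E$, then its zeros in $E$ form a face.

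\paragraph{Submodular Cones.}
Let $\mathcal L$ be a modular lattice of finite height $h$, with least element $\hat0$ and greatest element $\hat1$.
A function $r$ on $\mathcal L$ is \emph{submodular} if $r(V\wedge W)+r(V\vee W)\leq r(V)+r(W)$ for all $V,W$.
It is \emph{modular} if equality always holds.

\begin{definition}[Submodular Cone]
Let $r_1,\dots,r_m$ be submodular functions on $\mathcal L$ that vanish at $\hat0$ and take finitely many values.
For $q\in\R^m$, put $s_q:=\sum_jq_jr_j$.
The associated \emph{submodular cone} is
\[
K:=\{q\in\R^m_+: s_q(V)\geq0\text{ for all }V\in\mathcal L,\ s_q(\hat1)=0\},
\]
and its \emph{size} is $h+m$.
For $q\in K$, let $\Crit(q):=\{V\in\mathcal L:s_q(V)=0\}$.
\end{definition}

\noindent
Our main example is the lattice of subspaces of $\R^n$ with the functions $-\dim(V)$ and $\dim(B_jV)$.
Call this cone $K_B$.
Theorem~\ref{thm:feasible} says that $p\in P_B$ if and only if $(1,p)\in K_B$.

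The weights for which a quiver representation is semistable \cite{Kin94} form a linear image of a submodular cone as well.
Here $\mathcal L$ is the lattice of subrepresentations, and the functions are the dimensions at the vertices and their negatives.
Boolean lattices give all matroid polytopes as images of slices, although some of these need linear formulations of exponential size \cite{Rot13}.

From now on we allow a formulation to contain additional constraints $q(y)\in K$, with $q$ affine and $K$ a submodular cone.
Each adds the size of $K$ to the size of the formulation.
We prove Theorems~\ref{thm:main} and~\ref{thm:face} and Corollary~\ref{cor:problems} in this larger model.

A product of submodular cones is the submodular cone of the product lattice, with each function applied to its own coordinate.
Indeed, the elements $(\hat0,\dots,V,\dots,\hat0)$ give the inequalities of each factor.
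The equation at $\hat1$ is then a vanishing sum of non-negative terms, so it gives the equation of each factor.
Heights add, and $\Crit$ of a tuple is the product of the sets $\Crit$ of its components.

\paragraph{Critical Lattices.}
The following facts are the usual consequences of uncrossing.

\begin{lemma}[Critical Elements]\label{lem:crit}
Let $K$ be a submodular cone and let $q,q'\in K$.
\begin{enumerate}
\item $\Crit(q)$ is a sublattice containing $\hat0$ and $\hat1$, and $r_j$ is modular on it whenever $q_j>0$.
\item $\Crit(\alpha q+\beta q')=\Crit(q)\cap\Crit(q')$ for $\alpha,\beta>0$.
\item If $\supp q'\subseteq\supp q$ and $\Crit(q)\subseteq\Crit(q')$, then $q'\lhd q$ in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $V,W\in\Crit(q)$ we have
\[
0\leq s_q(V\wedge W)+s_q(V\vee W)\leq s_q(V)+s_q(W)=0 .
\]
Hence the meet and the join are critical, and the submodular inequality is tight for each $r_j$ with $q_j>0$.
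The second part holds because $s_q$ and $s_{q'}$ are non-negative.
For the third, $K$ is defined by finitely many distinct linear conditions, and each one that is tight at $q$ is tight at $q'$.
\end{proof}

\noindent
By the Jordan-H\"older theorem for modular lattices, the links of two maximal chains can be matched so that matched links are projective.
This means that they are connected by a sequence of exchanges $[V\wedge W,V]\leftrightarrow[W,V\vee W]$.
A modular function has the same increment on both sides of an exchange, which gives the form that we use.

\begin{theorem}[Jordan-H\"older Theorem for Modular Functions; see \cite{Bir67}]\label{thm:JH}
Let $g$ be a modular function from a modular lattice of finite height to a vector space.
The multiset of increments $g(V_i)-g(V_{i-1})$ is the same for every maximal chain $V_0<V_1<\cdots$.
\end{theorem}

\paragraph{The Constant as a Function of the Exponents.}
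We need the value of $\sup F_{B,p}$ for data that are not simple.

\begin{proposition}[Value of the Formulation]\label{prop:value}
Every feasible datum satisfies $\sup_XF_{B,p}(X)=2\log\BL(B,p)$.
\end{proposition}

\begin{proof}
Lieb's theorem \cite{Lie90} states that $2\log\BL(B,p)$ is the supremum of
\begin{equation}\label{eq:lieb}
\sum_jp_j\log\det(A_j)-\log\det\Big(\sum_jp_jB_j^\top A_jB_j\Big)
\end{equation}
over positive definite $A_j$.
The last matrix is positive definite by Theorem~\ref{thm:feasible}.
Consider
\[
\log\det(X)+\sum_jp_j\log\det(A_j)-\sum_jp_j\tr(A_jB_jXB_j^\top)+n .
\]
For $M\in\Sn^d_{++}$ we have $\max_{Z\succ0}(\log\det Z-\tr(MZ))=-\log\det M-d$.
So maximizing over $X$ gives \eqref{eq:lieb}.
Maximizing over the $A_j$ gives $F_{B,p}(X)$, since $\sum_jp_jn_j=n$.
\end{proof}

\noindent
As $F_{B,p}(X)$ is affine in $p$, the function $\log\BL(B,p)$ is convex on $P_B$.
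We denote its epigraph by
\[
E_B:=\{(p,t):p\in P_B,\ \log\BL(B,p)\leq t\}.
\]
In particular, every set with a formulation is convex.
Finally, the constant factors along critical subspaces.
Subspaces and quotients carry the induced inner products.

\begin{theorem}[Factorization \cite{BCCT08}, Section 4]\label{thm:factor}
Let $(B,p)$ be feasible, and let $\{0\}=V_0\subsetneq\cdots\subsetneq V_e=\R^n$ be critical subspaces.
Let $B^{[i]}$ be the tuple of induced maps $V_i/V_{i-1}\to B_jV_i/B_jV_{i-1}$.
Then each $(B^{[i]},p)$ is feasible, and $\BL(B,p)=\prod_{i\in[e]}\BL(B^{[i]},p)$.
\end{theorem}

\section{Brascamp-Lieb Data from Combinatorial Polytopes}

This section proves Proposition~\ref{prop:universal}.
We build one datum for each defining inequality of the polytope and then take a direct sum.
Let $\mathcal S$ be the given family of $r$-element sets.
Write
\[
P=\Big\{p\in\R^m_+:\sum_jp_j=r,\ \ \sum_ja_jp_j\geq b\text{ for all }(a,b)\in\mathcal I\Big\},
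\]
where $\mathcal I$ is a finite non-empty list of integer inequalities.
After adding multiples of the equation, we may assume that all $a_j\geq0$ and $b\geq1$.

\paragraph{One Inequality.}
Fix $(a,b)\in\mathcal I$ and let $c:=\max(b,a_1,\dots,a_m)$.
Let $B_j$ be a $c\times rc$ matrix whose last $c-a_j$ rows vanish in the first $b$ columns, and whose other entries are distinct variables.
The last $c$ columns contain only variables, because $b\leq(r-1)c$.
So their determinant is a non-zero polynomial.

For $S\in\mathcal S$, stack the matrices $(B_j)_{j\in S}$ into a square matrix.
It has $\sum_{j\in S}a_j\geq b$ rows without prescribed zeros.
We can match the first $b$ columns to such rows and the other columns to the remaining rows, so its determinant is also a non-zero polynomial.
Choose integer values for the variables at which none of these polynomials vanishes.
Then each $B_j$ is surjective and each stacked matrix is invertible.
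The span $V$ of the first $b$ coordinate vectors satisfies $\dim(B_jV)\leq a_j$ for all $j$.

\paragraph{The Direct Sum.}
Now let $B_j$ denote the direct sum of these maps over $\mathcal I$.
For $S\in\mathcal S$ the stacked matrix is still invertible, so the indicator vector of $S$ satisfies Theorem~\ref{thm:feasible}.
Hence $P\subseteq P_B$.
Conversely, let $p\in P_B$.
Equality in \eqref{eq:feasible} for the whole space gives $\sum_jp_j=r$.
The subspace $V$ in the summand of $(a,b)$ gives $\sum_ja_jp_j\geq b$.
Hence $p\in P$. \qed

\medskip
\noindent
For perfect matchings of $K_k$, with $k\geq4$ even, we can take $\mathcal I$ to be the $2^{k-2}$ odd cut inequalities of Edmonds \cite{Edm65}.
Each has $c=1$, so the dimension is $k2^{k-3}$.

\section{Proof of Theorem~\ref{thm:face}}

We lift each $u(x)$ to a solution $y(x)$ of the formulation.
Our aim is a convex combination $y$ of lifts from a few cells such that $y(x)\lhd y$ for most $x$.
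Three things can prevent this relation.
A non-negative coefficient can vanish at $y$ but not at $y(x)$.
A lattice element can be critical at $y$ but not at $y(x)$.
A bound on a Brascamp-Lieb constant can fail when we move from $y$ away from $y(x)$.
We remove these obstructions in turn.

There can be exponentially many obstructions of the second kind.
The next lemma replaces them by at most $h$ functions, and shows how to reduce their number.

\begin{lemma}[Merging of Increments]\label{lem:merge}
Let $K$ be a submodular cone over a lattice of height $h$.
Let $q\in K$, and let $(q(x))_{x\in A}$ be a finite family in $K$ with $\supp q(x)\subseteq\supp q$.
For a maximal chain $\hat0=V_0<\cdots<V_e=\hat1$ of $\Crit(q)$, define $f_1,\dots,f_e:A\to\R$ by
\[
f_i(x):=s_{q(x)}(V_i)-s_{q(x)}(V_{i-1}).
\]
Let $I(q,A)$ be the multiset of those $f_i$ that are not identically zero.
\begin{enumerate}
\item $I(q,A)$ does not depend on the chain, and it has at most $h$ members.
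\item If $I(q,A)$ is empty, then $\Crit(q)\subseteq\Crit(q(x))$ for all $x\in A$.
\item Suppose that a non-empty set $C\subseteq A$ meets the supports of exactly $a$ members of $I(q,A)$.
Then some convex combination $q^+$ of $q$ and $(q(x))_{x\in C}$, with all coefficients positive, satisfies
\[
|I(q^+,A)|\leq|I(q,A)|-a/2 .
\]
\end{enumerate}
\end{lemma}

\noindent
Once the first two kinds are gone, a single point removes each obstruction of the third kind.
This is where Theorem~\ref{thm:VY} is used.
Call $(p,t)\in E_B$ \emph{strict} if $\log\BL(B,p)<t$.

\begin{lemma}[Faces of the Epigraph]\label{lem:epi}
Let $(p,t),(p',t')\in E_B$.
Suppose that $\supp p'\subseteq\supp p$, and that every subspace critical for $p$ is critical for $p'$.
\begin{enumerate}
\item If $(p,t)$ is strict, then $(p',t')\lhd(p,t)$ in $E_B$.
\item If the midpoint of $(p,t)$ and $(p',t')$ is not strict, then $(p',t')\lhd(p,t)$ in $E_B$.
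\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:face}]
Let $Y$ be the solution set of the formulation, and let $\pi$ be the affine map with $\pi(Y)=Q$.
Choose $y(x)\in Y$ with $\pi(y(x))=u(x)$ for each $x\in\Omega$.

Let $K$ be the product of the cones $K_{B^{(i)}}$ and of all additional submodular cones in the formulation.
Its lattice has height at most $N$, and it has at most $N$ functions.
Each $y\in Y$ determines, affinely, a point $q\in K$ and points $w^{(i)}:=(p^{(i)}(y),t^{(i)}(y))\in E_{B^{(i)}}$.
We write $q(x)$ and $w^{(i)}(x)$ for the points determined by $y(x)$.

Put $\delta:=\frac1{12N}$.
We maintain a point $y\in Y$ and a set $A\subseteq\Omega$.
Initially $y=y(x_0)$ for an arbitrary $x_0$, and $A=\Omega$.
There are two moves.
\begin{itemize}
\item To \emph{discard} a set $G$ is to replace $A$ by $A\setminus G$.
\item To \emph{absorb} a cell $C$ is to replace $y$ by a convex combination of $y$ and $(y(x))_{x\in C\cap A}$ with all coefficients positive.
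\end{itemize}
We proceed in three phases.
In each phase, we associate with $(y,A)$ a list of at most $N$ non-empty subsets of $A$, with repetitions allowed, such that the following hold.
\begin{itemize}
\item[(a)] Discarding a set on the list makes the list shorter.
\item[(b)] A cell that meets $a\geq1$ sets on the list can be absorbed so that the length drops by at least $a/2$.
\end{itemize}

Any such list can be emptied as follows.
If one of its sets has measure less than $\delta$, we discard that set.
Otherwise, a random cell meets at least a third of the sets in expectation.
We then absorb a cell that meets this many, which multiplies the length by at most $5/6$.
So a phase uses at most $N$ discards and at most $1+\ln N/\ln(6/5)\leq1+6\ln N$ cells.

\smallskip
\emph{Phase 1.}
For each coordinate $j$ with $q_j=0$, list the set $\{x\in A:q_j(x)>0\}$ if it is non-empty.
Property (a) is clear.
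Absorbing a cell keeps the positive coordinates of $q$ positive, and it makes $q_j$ positive if the cell meets the set of $j$.
This gives (b).
When the list is empty,
\begin{equation}\label{eq:support}
\supp q(x)\subseteq\supp q\qquad\text{for all }x\in A .
\end{equation}
Both moves preserve \eqref{eq:support}.

\smallskip
\emph{Phase 2.}
List the supports of the members of $I(q,A)$, which is defined by \eqref{eq:support}.
Discarding one support restricts all the $f_i$ to a smaller set and makes one more of them zero, so (a) holds.
Property (b) is the third part of Lemma~\ref{lem:merge}, applied to $C\cap A$.
When the list is empty, the second part gives
\begin{equation}\label{eq:critical}
\Crit(q)\subseteq\Crit(q(x))\qquad\text{for all }x\in A .
\end{equation}
Both moves preserve \eqref{eq:critical}, since absorbing can only shrink $\Crit(q)$.

\smallskip
\emph{Phase 3.}
For each $i\in[\ell]$, let $G_i$ be the set of $x\in A$ for which $w^{(i)}(x)\lhd w^{(i)}$ fails in $E_{B^{(i)}}$.
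List the non-empty $G_i$.
Property (a) is clear.
By \eqref{eq:support} and \eqref{eq:critical}, Lemma~\ref{lem:epi} applies to $w^{(i)}$ and $w^{(i)}(x)$ for all $x\in A$ throughout this phase.

Absorbing a cell enlarges no $G_i$, because $\lhd$ is transitive.
Suppose that the cell contains some $x\in G_i$.
By the second part of Lemma~\ref{lem:epi}, the midpoint of $w^{(i)}$ and $w^{(i)}(x)$ is strict.
The new value of $w^{(i)}$ is a convex combination of points of $E_{B^{(i)}}$ in which this midpoint has positive weight, so it is strict too.
By the first part of the lemma, $G_i$ becomes empty.
This gives (b).

\smallskip
After the three phases, $\mu(A)\geq1-3N\delta=\frac34$.
Fix $x\in A$.
We have $q(x)\lhd q$ by \eqref{eq:support}, \eqref{eq:critical}, and Lemma~\ref{lem:crit}, and we have $w^{(i)}(x)\lhd w^{(i)}$ for all $i$.
Thus $y+\eps(y-y(x))$ satisfies every cone constraint and every constraint \eqref{eq:constraint} for small $\eps>0$.
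It satisfies the linear equations as well.
Hence $y(x)\lhd y$ in $Y$, and so $u(x)\lhd\pi(y)$ in $Q$.

Let $\Gamma$ be the union of $\{x_0\}$ and the absorbed cells, of which there are at most $18\ln N+3$.
Then $\pi(y)\in\conv u(\Gamma)$.
A face that contains $u(\Gamma)$ therefore contains $\pi(y)$, and with it $u(x)$ for every $x\in A$.
\end{proof}

\noindent
It remains to prove the two lemmas.
The first rests on the fact that non-zero numbers with sum zero come at least in pairs.

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Each $s_{q(x)}$ is a combination of functions $r_j$ with $q_j>0$.
By Lemma~\ref{lem:crit}, the map
\[
g(V):=\big(s_{q(x)}(V)\big)_{x\in A}\in\R^A
\]
is therefore modular on $\Crit(q)$.
This is a modular lattice of height at most $h$, and the $f_i$ are the increments of $g$.
So the first part follows from Theorem~\ref{thm:JH}.

Every $V\in\Crit(q)$ lies on a maximal chain of $\Crit(q)$.
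If $I(q,A)$ is empty, then all increments on this chain vanish, and $g(V)=g(\hat0)=0$.
This proves the second part.

For the third part, say that a member $f$ of $I(q,A)$ is \emph{hit} if its support meets $C$.
Choose positive numbers $(c_x)_{x\in C}$ with sum $1$ such that
\[
\langle c,f\rangle:=\sum_{x\in C}c_xf(x)\neq0\qquad\text{for every hit }f .
\]
This is possible because finitely many hyperplanes through the origin do not cover the open positive orthant.
All other increments satisfy $\langle c,f\rangle=0$.
Put $q':=\sum_{x\in C}c_xq(x)$ and $q^+:=(q+q')/2$.
Then $\supp q^+=\supp q$ and $\Crit(q^+)=\Crit(q)\cap\Crit(q')$.

Take a maximal chain $W_0<W_1<\cdots$ of $\Crit(q^+)$, and refine it to a maximal chain of $\Crit(q)$.
By the first part, the non-zero increments of the finer chain are exactly the members of $I(q,A)$.
They are thus divided into groups, one for each link $W_{i-1}<W_i$, and the sum of the $i$-th group is $g(W_i)-g(W_{i-1})$.
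Both ends of the link are critical for $q'$, so
\[
\langle c,g(W_i)-g(W_{i-1})\rangle=s_{q'}(W_i)-s_{q'}(W_{i-1})=0 .
\]
Consequently, a group that contains a hit member contains at least two.
So at most $a/2$ groups contain a hit member, and at most $|I(q,A)|-a$ other groups are non-empty.
Every member of $I(q^+,A)$ is the sum of a non-empty group, and the bound follows.
\end{proof}

\noindent
For the second lemma, we show that equality at the midpoint forces the two data to share their maximizers on every simple factor.
Geodesic concavity keeps these points optimal slightly beyond the end of the segment.

\begin{proof}[Proof of Lemma~\ref{lem:epi}]
Write $(p_\alpha,t_\alpha):=(1-\alpha)(p,t)+\alpha(p',t')$.
By Lemma~\ref{lem:crit} applied to $K_B$, there is an $\eps>0$ such that $p_\alpha\in P_B$ for all $\alpha\in[-\eps,1]$.
The function $\varphi(\alpha):=\log\BL(B,p_\alpha)$ is finite and convex on this interval, and hence continuous at $0$.
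If $\varphi(0)<t$, then $\varphi(\alpha)<t_\alpha$ for all $\alpha$ near $0$.
This proves the first part.

For the second part, assume that $\varphi(1/2)=t_{1/2}$.
Fix a maximal chain $V_0\subsetneq\cdots\subsetneq V_e$ of subspaces critical for $p$.
They are critical for $p'$, and thus for every $p_\alpha$.
Theorem~\ref{thm:factor} and Proposition~\ref{prop:value} give
\begin{equation}\label{eq:sum}
\varphi(\alpha)=\frac12\sum_{i\in[e]}\sup_XF_{B^{[i]},p_\alpha}(X)\qquad\text{for }\alpha\in[-\eps,1].
\end{equation}
The exponents $p_{1/2}$ and $p$ have the same critical subspaces.
For $V_{i-1}\subseteq V\subseteq V_i$, the quotient $V/V_{i-1}$ is critical for $(B^{[i]},p_{1/2})$ exactly when $V$ is critical for $(B,p_{1/2})$.
Since the chain is maximal, each $(B^{[i]},p_{1/2})$ is simple.
By Theorem~\ref{thm:VY}, the function $F_{B^{[i]},p_{1/2}}$ has a maximizer $X_i$.

Let $\psi(\alpha):=\frac12\sum_iF_{B^{[i]},p_\alpha}(X_i)$.
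This function is affine, it is at most $\varphi$, and it equals $\varphi$ at $1/2$.
Therefore
\[
t_{1/2}=\psi(1/2)=\frac{\psi(0)+\psi(1)}2\leq\frac{\varphi(0)+\varphi(1)}2\leq\frac{t+t'}2=t_{1/2}.
\]
It follows that $\psi(0)=\varphi(0)=t$ and $\psi(1)=\varphi(1)=t'$.
By \eqref{eq:sum}, each $X_i$ maximizes both $F_{B^{[i]},p}$ and $F_{B^{[i]},p'}$.

The derivative of $F_{B^{[i]},p_\alpha}$ at $X_i$ is affine in $\alpha$.
It vanishes for $\alpha=0$ and $\alpha=1$, so it vanishes for $\alpha=-\eps$.
The function $F_{B^{[i]},p_{-\eps}}$ is geodesically concave by Theorem~\ref{thm:VY}, and any two positive definite matrices are joined by a geodesic.
Hence $X_i$ is a global maximizer of this function.
Now \eqref{eq:sum} gives $\varphi(-\eps)=\psi(-\eps)=t_{-\eps}$.
So $(p_{-\eps},t_{-\eps})\in E_B$, which means that $(p',t')\lhd(p,t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We apply Theorem~\ref{thm:face} to $\Omega=\{\pm1\}^k$ with the uniform measure $\mu$ and $u(x)=xx^\top$.
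Our cells span subspaces of dimension $O(\log^2N)$.
If $N$ is small, then $O(\log N)$ of them lie in a common hyperplane.
That hyperplane defines a face of $Q$ which contains $u(x)$ for at most half of the cube.

Fix an integer $d\geq1$.
Choose signs $\sigma\in\{\pm1\}^k$ and a map $\kappa:[k]\to[d]$ uniformly and independently.
For $v\in\{\pm1\}^d$, define $x(v)\in\Omega$ by $x(v)_a:=\sigma_av_{\kappa(a)}$.
The random cell is
\begin{equation}\label{eq:cell}
C:=\{x(v):v\in\{\pm1\}^d\}.
\end{equation}
It lies in the span of the $d$ vectors $\sum_{a:\kappa(a)=b}\sigma_ae_a$, $b\in[d]$, whose entries are in $\{0,\pm1\}$.

\begin{lemma}[Random Cells Meet Dense Sets]\label{lem:hit}
Let $\lambda>0$ and $d\geq5\lambda^2$.
If $G\subseteq\Omega$ has $\mu(G)\geq e^{-\lambda}$, then $\Pr[C\cap G\neq\emptyset]\geq\frac13$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda:=\ln(12N)>2$ and $d:=\lceil5\lambda^2\rceil\leq6\lambda^2$.
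By Lemma~\ref{lem:hit}, the cells \eqref{eq:cell} satisfy the hypothesis of Theorem~\ref{thm:face}.
Let $\Gamma$ be the set that it provides.
Then $\Gamma$ lies in the span of vectors $g_1,\dots,g_M\in\{0,\pm1\}^k$, where
\begin{equation}\label{eq:count}
M\leq1+(18\ln N+3)d\leq18\lambda d\leq(5\lambda)^3 .
\end{equation}

Suppose that $z\neq0$ is orthogonal to all the $g_i$, and that $z^\top Uz\geq0$ for all $U\in Q$.
Then $\{U\in Q:z^\top Uz=0\}$ is a face of $Q$ containing $u(\Gamma)$.
By Theorem~\ref{thm:face}, at least three quarters of all $x\in\Omega$ satisfy $\langle z,x\rangle=0$.
But if $z_a\neq0$, then two points that differ only in coordinate $a$ cannot both be orthogonal to $z$.
So at most half of the points are, and no such $z$ exists.

If $Q$ consists of positive semidefinite matrices, it follows that the $g_i$ span $\R^k$.
Hence $M\geq k$, and \eqref{eq:count} gives $\ln(12N)\geq\frac15k^{1/3}$.

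Under the weaker hypothesis, no non-zero $z\in\{0,\pm1\}^k$ is orthogonal to all the $g_i$.
So the map $\xi\mapsto(\langle g_i,\xi\rangle)_{i\in[M]}$ is injective on $\{0,1\}^k$.
Each of its coordinates takes at most $k+1$ values.
Hence $M\geq k/\log_2(k+1)$, and \eqref{eq:count} gives the second part.
\end{proof}

\noindent
Lemma~\ref{lem:hit} is a second moment computation.
It uses hypercontractivity on the cube, which we recall.
Two random points $x,x'\in\Omega$ are \emph{$\rho$-correlated} if the pairs $(x_a,x'_a)$ are independent, with $\E x_a=\E x'_a=0$ and $\E x_ax'_a=\rho$.

\begin{theorem}[Two-Function Hypercontractivity; see \cite{OD14}, Section 10.1]\label{thm:hyper}
Let $x,x'$ be $\rho$-correlated with $\rho\in[0,1]$.
If $G,G'\subseteq\Omega$ both have measure $\gamma$, then $\Pr[x\in G,\ x'\in G']\leq\gamma^{2/(1+\rho)}$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
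Let $\gamma:=\mu(G)$, and let $Z$ be the fraction of $v\in\{\pm1\}^d$ with $x(v)\in G$.
Each $x(v)$ is uniform, so $\E Z=\gamma$.

For fixed $v,v'$, the points $x(v)$ and $x(v')$ are $\rho$-correlated with $\rho=\langle v,v'\rangle/d$.
We apply Theorem~\ref{thm:hyper}, replacing the second point and the second set by their negatives if $\rho<0$.
This gives
\[
\Pr[x(v)\in G,\ x(v')\in G]\leq\gamma^{2/(1+|\rho|)}\leq\gamma^{2-2|\rho|}\leq\gamma^2e^{2\lambda|\rho|}.
\]
For independent uniform $v$ and $v'$, the number $\rho$ is the average of $d$ independent signs.
Hence
\[
\frac{\E Z^2}{\gamma^2}\leq\E\big[e^{2\lambda\rho}+e^{-2\lambda\rho}\big]=2\cosh^d(2\lambda/d)\leq2e^{2\lambda^2/d}\leq2e^{2/5}<3 .
\]
By the Cauchy-Schwarz inequality, $\Pr[Z>0]\geq(\E Z)^2/\E Z^2\geq\frac13$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:problems}]
Variables and linear equations do not count towards the size.
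So the size of a formulation does not grow under affine images, affine preimages, or passage from a polytope to one of its faces.

Fiorini {\em et al.}~\cite[Section 3]{FMPTW15} show that for every $k'$ there is a $k=O(k'^2)$ such that a face of $\TSP_k$ maps affinely onto the correlation polytope $\conv\{\xi\xi^\top:\xi\in\{0,1\}^{k'}\}$.
They show the same for the stable set polytope of a graph on $O(k'^2)$ vertices.
The correlation polytope is affinely isomorphic to $\CUT_{k'+1}$ \cite{DeS90}.
The intermediate values of $k$ are covered too.
Contracting an edge maps a face of $\TSP_{k+1}$ onto $\TSP_k$, and graphs can be padded with isolated vertices.
The first part now follows from the first part of Theorem~\ref{thm:main}.

For the second part, let $k':=\lfloor k/2\rfloor$, and give weight zero to the edges at the last vertex if $k$ is odd.
Encode a cut of the first $2k'$ vertices by a sign vector $\zeta=(x,x')$ with $x,x'\in\{\pm1\}^{k'}$.
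Then $z:=(x-x')/2$ ranges over $\{0,\pm1\}^{k'}$.
For a symmetric $k'\times k'$ matrix $U$, let the weights $W(U)$ be the off-diagonal entries of
\[
\widehat U:=\begin{bmatrix}U&-U\\-U&U\end{bmatrix}.
\]
The entries of $\widehat U$ sum to zero, so
\[
z^\top Uz=\frac14\zeta^\top\widehat U\zeta=-\sum_{a<b}W(U)_{ab}\,\frac{1-\zeta_a\zeta_b}2 .
\]
The last sum is the weight of the cut.
Thus the preimage of the set in the statement under $U\mapsto(W(U),0)$ consists of the matrices $U$ with entries in $[-1,1]$ and with $z^\top Uz\geq0$ for all $z\in\{0,\pm1\}^{k'}$.
This preimage contains $\CUT_{k'}$, so the second part of Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
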